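\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Spanning Forests on Random Planar Lattices of Even Degree:\\
the Brownian Sphere down to Fugacity $C/\ln n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider planar lattices with $n$ vertices of a fixed even degree, at
least four, weighted by their spanning forests with a factor $t$ per tree.
Asymptotic freedom suggests that every $t>0$ leads from the $c=-2$ theory of
spanning trees to pure gravity.
\newline
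We prove this for the graph distance: for every $t>0$, the rescaled lattice
and its dual converge to the Brownian sphere in the
Gromov--Hausdorff--Prokhorov topology. The fugacity may vanish with $n$,
provided that $t\ge C/\ln n$, where $C$ depends only on the degree. Thus it
suffices that the volume exceed a fixed power of the correlation volume. The
same holds for a prescribed number $K\ge Cn/\ln n$ of trees, with $K/n$
bounded away from $1$.
\newline
The proof compares the distances before and after contraction of the forest,
with a polynomial error, through a telescoping identity for the second
moment of their difference.
\end{abstract}

\section{Introduction}

To count the spanning forests of a graph, with a factor $t$ per tree, is to
evaluate its Tutte polynomial at $(1+t,1)$. The same sum is a $q\to0$ limit
of the Potts model, and the partition function of a fermionic theory with
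$\mathfrak{osp}(1|2)$ symmetry, which in two dimensions is perturbatively
asymptotically free~\cite{CJSSS}. Spanning trees, at $t=0$, are its
ultraviolet fixed point, and any $t>0$ should generate a mass which is
exponentially small in $1/t$. In agreement with this, all trees on the square
lattice are finite for $t>0$~\cite{BCHS}.

Caracciolo and Sportiello~\cite{CS} put the model on random planar lattices
in order to test this picture. By contracting every tree to a vertex they
obtained a one-matrix model, which they expanded around $t=0$. In their
analysis the volume diverges before the number of trees does, and they asked
for control of the limit in which the two grow together. Bousquet-M\'elou and
Courtiel~\cite{BMC} later solved the counting problem. For degrees three and
four they found the exponent $n^{-5/2}$ of pure gravity at every $t>0$. The
phase diagram is discussed further in~\cite{BCS}.

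A counting exponent does not determine the geometry. If the matter is
massive, it should leave no trace on the lattice at large scales, and the
lattice should converge to the Brownian sphere, as uniform quadrangulations
do~\cite{LG,Mi}. The geometry at $t=0$ is different. For tree-weighted maps
with unrestricted degrees, balls have a growth exponent smaller than
four~\cite{GHS,DG}, and a recent preprint~\cite{OAI} identifies the limit
with $\sqrt2$-Liouville gravity. We know of no earlier scaling limit for the
graph distance at any $t>0$.

Here we prove convergence to the Brownian sphere for all even degrees and all
$t>0$. We also let $t$ tend to zero with the volume $n$, down to $C/\ln n$.
This is the order of magnitude at which the correlation volume, exponential
in $1/t$, reaches the size of the system.

After contraction of the forest, the dual lattice is a uniform bipartite map
given its face degrees, and a theorem of Marzouk~\cite{Ma} applies to it. The
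problem is to undo the contraction, which distorts distances on all scales up
to the correlation volume. Curien and Le Gall~\cite{CLG} showed that certain
local modifications of the distance on uniform triangulations only multiply it by a
constant. Their method has been carried to quadrangulations~\cite{Le} and
cubic planar graphs~\cite{AFL,St}. It relies on the subadditive ergodic
theorem, which gives no rate, and so says nothing when the model approaches a
critical point.

We take from~\cite{CLG} the idea of cutting the lattice into layers, but use
the layers differently. The difference of the two distances is an exact sum
of one increment per layer. Each increment is almost uncorrelated with the
sum of the later ones, because a local surgery resamples the former and hardly
changes the latter. This bounds the second moment of the difference, at a
cost which is only polynomial in the correlation volume.

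The precise statements and the plan of the paper are at the end of the next
section.

\section{The model}
\label{sec.model}

All maps are connected and planar, and may have loops and multiple edges. We
fix an even integer $h=2r\ge2$. Consider the pairs $(G,F)$, where $G$ is a
map rooted at a half-edge, with $n$ vertices of degree $h+2$, and $F$ is a
spanning forest of $G$, with $K(F)$ trees. Let $\mu_{n,t}$ be the probability
measure proportional to $t^{K(F)}$, and let $\nu_{n,K}$ be the uniform
measure on the pairs with $K(F)=K$.

The edges outside $F$ are called \emph{free}, and their halves are called
\emph{legs}. There are $rn+K(F)$ free edges and $rn+2$ faces. For two faces
$f,f'$ we define
\begin{itemize}
\item $\delta(f,f')$, the least distance in $G$ between a vertex of $f$ and a
vertex of $f'$;
\item $\delta^*(f,f')$, their distance in the dual map $G^*$;
\item $d(f,f')$, their distance in $M=(G/F)^*$, where only free edges may be
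crossed.
\end{itemize}
A graph is viewed as a metric measure space, with the graph distance and the
uniform probability on vertices. Multiplying it by a number rescales the
distance. Convergence is in law, for the Gromov--Hausdorff--Prokhorov
topology, and $\BS$ is the Brownian sphere, normalized as in~\cite{LG}.

\begin{theorem}
\label{th.main}
For every even $h\ge2$ there are a constant $C_0$ and positive functions
$\kappa,\kappa^*$ on $(0,\infty)$ with the following property. If
$t_n\ge C_0/\ln n$ and $(G_n,F_n)$ has law $\mu_{n,t_n}$, then
\be
\label{eq.main}
\left(\frac{G_n}{\kappa(t_n)\,n^{1/4}}\,,\
\frac{G_n^*}{\kappa^*(t_n)\,n^{1/4}}\right)\longrightarrow(\BS,\BS)\,,
\ee
with the same sphere in the two coordinates. In particular this holds for
every fixed $t>0$.
\end{theorem}

\begin{theorem}
\label{th.micro}
Let $h\ge 2$ be even, $K_n\ge C_0\,n/\ln n$ and $\limsup K_n/n<1$. Then
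\eqref{eq.main} holds under $\nu_{n,K_n}$, with $t_n$ determined by
\eqref{eq.micro} below.
\end{theorem}

Both follow from a quantitative comparison of distances.

\begin{theorem}
\label{th.comp}
For every even $h\ge2$ there are $\eta>0$ and positive functions
$\rho,\rho^*$ such that, in the setting of either theorem above and for $n$
large,
\[
\mathrm{E}\,\max_{f,f'}\big|d(f,f')-\rho(t_n)\,\delta(f,f')\big|
\le n^{1/4-\eta}\,,
\]
and likewise for $\rho^*$ and $\delta^*$.
\end{theorem}

Section~\ref{sec.comb} recalls the combinatorial encoding, and
section~\ref{sec.contr} collects estimates on the contracted lattice. The
layers are defined in section~\ref{sec.layers}, and the surgery in
section~\ref{sec.valleys}. The second moment is bounded in
section~\ref{sec.resum}. The theorems are proved in section~\ref{sec.limit}
for $G$, and in section~\ref{sec.dual} for $G^*$. From now on $c,C$ denote
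positive constants which may change from line to line, and which depend only
on $h$ unless we say otherwise.

\section{Preliminary combinatorial results}
\label{sec.comb}

A \emph{piece} of size $m\ge1$ is a plane tree with $m$ vertices of degree
$h+2$, one root leg and $hm+1$ other legs. Of these, $rm$ are declared
positive and $rm+1$ negative. The trees are counted by Fuss--Catalan
numbers~\cite{CS}, so the number of pieces is
\[
w_m=\frac{1}{hm+1}\binom{(h+1)m}{m}\binom{hm+1}{rm}
=\frac{((h+1)m)!}{m!\,(rm)!\,(rm+1)!}\,.
\]
Stirling's formula gives
\be
\label{eq.stirling}
(rm+1)\,w_m\,g_c^m=\frac{\beta}{m}+O(m^{-2})\,,\qquad
g_c=\frac{r^h}{(h+1)^{h+1}}\,,\quad \beta=\frac{\sqrt{h+1}}{\pi h}\,.
\ee

A \emph{slice} is either trivial, or a piece with a slice grafted on each of
its negative legs. Grafting the trivial slice leaves the leg dangling, and
such a leg is a \emph{leaf}. The pieces and the leaves of a slice are the
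nodes of a plane tree, its \emph{skeleton}. The size $|S|$ of a slice is the
total size of its pieces, and there are $r|S|+1$ leaves. (We borrow the word
from the closely related decomposition of~\cite{BG}.)

A \emph{patch} $U$ of half-perimeter $p\ge1$ is a map with the following
data. It has a vertex $\partial$ of degree $2p$, with a marked corner. Its
other $|U|$ vertices have degree $h+2$, and are spanned by a forest with
$K(U)$ trees. All edges at $\partial$ are free. Finally, one face $o$ is
marked. The faces incident on $\partial$ form the \emph{boundary}, and $M$
and $d$ are defined as before.

Patches are built from slices as follows. A \emph{word} is a sequence of $p$
positive and $p$ negative steps, with a slice attached to each negative step.
Let the steps be the legs of $\partial$, and graft the slices. In a tour
around the resulting tree, give each corner a label $\ell$, which rises by
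one at each positive leg and falls by one at each leaf. Every slice
contributes $-1$. So $\ell$ is well defined up to a constant, and on the
corners of $\partial$ it follows the steps of the word. Now join each
positive leg to the next leaf, in cyclic order, which brings the label back
to its previous value. The result is the \emph{closure} of the word.

\begin{proposition}
\label{pr.bij}
Closure is a bijection between words and patches, under which the pieces are
the trees of the forest. Two corners lie in the same face if and only if they
have the same label, and the label does not go lower on one of the two arcs
of the tour between them. The face $o$ has the least label, and
$d(o,f)=\ell(f)-\ell(o)$.
\end{proposition}

\begin{proof}
This is Schaeffer's bijection~\cite{Sc}, in the following form
\cite[Theorem~1.1, Corollary~2.4 and section~3.1]{AP}. A plane map with even
degrees has a unique Eulerian orientation without counterclockwise circuits.
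For any root vertex, the oriented map is the closure of a unique tree,
directed towards the root and carrying outgoing and incoming dangling legs.
Conversely, closure creates no counterclockwise circuit.

Apply this to the patch with its forest contracted, with root $\partial$ and
outer face $o$. Call negative the incoming half-edges, and positive the
outgoing dangling ones, and expand the trees again. This gives the bijection
and the description of the faces. The label changes by exactly one across
each free edge, and every face other than $o$ has a lower neighbour, which
gives the last claim.
\end{proof}

Every face other than $o$ is the face just before exactly one leaf. If two
corners, in faces $f$ and $f'$, are the ends of an arc of the tour, then by
descending from both we get
\be
\label{eq.arc}
d(f,f')\le \ell(f)+\ell(f')-2\min_{\rm arc}\ell\,.
\ee

We now choose the critical weights. By \eqref{eq.stirling}, for every $t>0$
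there is a unique $x\in(0,g_c)$ such that
\be
\label{eq.crit}
\sum_{m\ge1}(rm+1)\,q_m=1\,,\qquad q_m:=t\,w_m\,x^m\,.
\ee
We call $\xi=\xi(t)=2/(1-x/g_c)\ge2$ the \emph{correlation volume}. From
\eqref{eq.stirling} and \eqref{eq.crit} we have, uniformly in $t>0$,
\be
\label{eq.xi}
\ln\xi=\frac{1}{\beta t}+O(1)\,,\qquad q_1\ge\frac{c}{\xi}\,,\qquad
q_m\le Ce^{-m/\xi}\,.
\ee
For the last two bounds, use $q_m\le Cq_1m^{-2}(x/g_c)^{m-1}$.

Let $q_0=1-\sum_{m\ge1}q_m$, which is at least $1/2$. The \emph{random slice}
is the Galton--Watson tree in which a node is a leaf with probability $q_0$,
and is any given piece of size $m$ with probability $tx^m$. It is critical by
\eqref{eq.crit}. Let $P^{(p)}$ be the law of the patch whose word has
uniformly ordered steps and independent random slices. Then
\be
\label{eq.boltz}
P^{(p)}(U)\ \propto\ t^{K(U)}\,(x\,q_0^r)^{|U|}\,.
\ee

When $p=1$ and $|U|=n\ge1$, erasing $\partial$ leaves a pair $(G,F)$, with a
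marked face $o$ and a marked side of a free edge $e$. Given the pair, $o$ and
$e$ are independent and uniform. If we condition $P^{(1)}$ on $|U|=n$, the
unrooted pair has a density proportional to $rn+K(F)$ with respect to
$\mu_{n,t}$. This density lies in $[1/2,2]$. If we also condition on
$K(U)=K$, its law is $\nu_{n,K}$.

We say that either of these conditioned laws is \emph{admissible} if the
conditioning event has probability at least $n^{-3}$. We write $\PP$ and
$\EE$ for an admissible law and its expectation.

\section{The contracted lattice}
\label{sec.contr}

For a patch $U$, let $D(U)$ be the $d$-distance from $o$ to the boundary, and
let $\Gamma(U)$ be the graph distance in $U$ from $\partial$ to the nearest
vertex of $o$. They vanish together.

\begin{lemma}
\label{le.llt}
There are a constant $C_1$ and a function $v=v(t)\in[1,\xi^C]$ such that, if
$n\to\infty$ and $t$ varies with $\xi^{C_1}\le n$, then
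\be
\label{eq.llt}
P(|S|=n)\sim(2\pi v n^3)^{-1/2}\,.
\ee
Moreover $(9/4vn)^{1/4}M\to\BS$, under any admissible law and under
$\mu_{n,t}$.
\end{lemma}

\begin{proof}
In depth-first order, the nodes of the skeleton are the initial terms of an
i.i.d.\ sequence. Cut this sequence after every leaf, and let $Y_i$ be the
total size of the pieces in the $i$-th group. By \eqref{eq.crit},
\[
EY=\frac1r\,,\qquad
\mathrm{Var}\,Y=\frac1{r^2}+\frac1{q_0}\sum_m m^2q_m\,.
\]
Set $v=r^3\,\mathrm{Var}\,Y$. The cycle lemma, for the steps $rY_i-1$, gives
\[
P(|S|=n)=\frac{P(Y_1+\dots+Y_{rn+1}=n)}{rn+1}\,.
\]
We have $EY^3\le\xi^C$, $P(Y=0)\ge1/2$ and $P(Y=1)\ge c/\xi$. Hence
$|Ee^{i\theta Y}|\le1-c\theta^2/\xi$ for $|\theta|\le\pi$. With these bounds,
the Fourier proof of the local limit theorem is uniform when $n$ exceeds a
large power of $\xi$. This gives \eqref{eq.llt}.

Marzouk's theorem \cite[Theorem~2 of the arXiv version]{Ma} concerns a
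uniform rooted map with prescribed face degrees $2d_i$. With
$\sigma^2=\sum d_i(d_i-1)$, it states that the map multiplied by
$(3/2\sigma)^{1/2}$ tends to $\BS$ whenever $\max d_i/\sigma\to0$. Under our
laws $M$ is uniform given its face degrees, and a piece of size $m$ has
$d_i=rm+1$.

Here $\sigma^2$ is a sum over $rn+1$ groups, each contributing $v/r$ on
average. Outside an event of probability $O(e^{-n^c})$, no group has more than
$n^{1/20}$ pieces, no piece has size above $n^{1/20}$, and, by Hoeffding's
inequality, $|\sigma^2-vn|\le n^{9/10}$. This survives the conditioning, and
the theorem applies.
\end{proof}

In particular, for all $m\ge1$,
\be
\label{eq.tail}
\xi^{-C}m^{-1/2}\le P(|S|>m)\le\xi^{C}m^{-1/2}\,,
\ee
and conditioning on $|U|=n$ is admissible when $n$ is large and exceeds a
large power of $\xi$.

In the setting of Theorem~\ref{th.micro}, choose $x$, and hence $t=t_n$, so
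that
\be
\label{eq.micro}
\frac{\sum_m m\,w_mx^m}{\sum_m w_mx^m}=\frac nK\,.
\ee
Then $\ln\xi\le Cn/K\le(C/C_0)\ln n$, and $1-q_0=K/(rn+K)$. Put $N=rn+K+1$.
By the cycle lemma, a slice has size $n$ and $K$ pieces with probability
\[
\frac1N\binom NK(1-q_0)^Kq_0^{N-K}\;P(m_1+\dots+m_K=n)\,,
\]
where the $m_i$ are independent, with law proportional to $q_m$ and mean
$n/K$. The binomial probability is at least $c/\sqrt n$. As
$\limsup K/n<1$, the values $1$ and $2$ of $m_i$ have probabilities bounded
below. The same local limit theorem then shows that the last factor exceeds
$1/n$, for $C_0$ and $n$ large. So this conditioning is admissible too.

Next we show that large slices are often thick. Close a slice into a patch
with $p=1$. We call the slice a \emph{$(u,\lambda)$-wall} if $D\ge4u$, and no
cycle of $M$ of length at most $\lambda$ separates $o$ from the boundary
while staying at distance at least $u/2$ from both.

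\begin{lemma}
\label{le.wall}
If $u\ge\xi^C$ and $u\ge C\lambda$, the random slice is a $(u,\lambda)$-wall
with probability at least $c/u^2$.
\end{lemma}

It is essential that $c$ does not depend on $t$.

\begin{proof}
For a fixed $a$, the sizes $n\in[au^4/v,2au^4/v]$ have total probability of
order $u^{-2}$, by \eqref{eq.llt}. Condition on such a size. If $a$ is large,
Lemma~\ref{le.llt} shows that two independent uniform faces are at distance
above $8u+1$ with probability at least $1/2$. One of them is then at distance
at least $4u$ from the boundary. Thus $D\ge4u$ with probability at least
$1/4$.

Suppose that a forbidden cycle had probability above $1/8$, along a sequence
with $u\to\infty$ and $\lambda/u\to0$. Pass to the limit in the two sides of
the cycle. With positive probability $\BS$ would be the union of two closed
sets of positive diameter with a single common point. This is impossible, as
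$\BS$ is almost surely homeomorphic to the sphere~\cite{LGP}.
\end{proof}

Since $v\ge1$, the first part of this proof also gives, for large $n\ge\xi^{C_1}$,
\be
\label{eq.Dlow}
\PP(D\ge cn^{1/4})\ge1/4\,.
\ee

The remaining estimates may lose powers of $\xi$. To keep track of them we
fix an integer $H$, and assume from now on that
\be
\label{eq.H}
H\ge\max(\xi^{C_2},H_*)\,,\qquad H^A\le n\le H^{2A}\,,\qquad L:=n^{1/4}\,.
\ee
The constants $C_2$, $A$ and $H_*$ are large, and are chosen in this order.
An event is \emph{overwhelming} if its complement has probability $O(H^{-k})$
for every $k$, uniformly under \eqref{eq.H}. This property survives an
admissible conditioning, and intersections of polynomially many events. All
our random variables are bounded by powers of $H$, so the complements can
also be ignored in expectations.

\begin{lemma}
\label{le.reg}
Under $\PP$ the following events are overwhelming.
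\begin{itemize}
\item[(a)] Every tree has at most $H$ legs, and every face at most $H$ sides.
\item[(b)] For all $m\ge1$, two corners of the slice with at most $m$ leaves
between them lie in faces at $d$-distance at most $H^2m^{1/4}$.
\item[(c)] For all $i$, when the tour first meets its $i$-th vertex it has
passed $ri+O(H^2\sqrt n)$ leaves.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq.xi}, all pieces have size at most $H^{2/5}$. The edges of
$M$ at $o$ are the negative legs across which the label falls to its minimum.
Explore the skeleton depth first, and fix a level $j$. A negative leg which
starts at level $j$ carries, with conditional probability at least $c/\xi$, a
piece of size one whose first two legs are leaves. The level $j-2$ is then
reached. So the probability of meeting $k$ such legs and never reaching $j-2$
is at most $Ce^{-ck/\xi}$.

Summing over $|j|\le Cn$, we find that $o$ has at most $H^{2/5}$ free sides.
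As $o$ is uniform, the same holds for all faces. Between two consecutive free
sides a face follows a simple path in one tree, and (a) follows.

(b) We use the many-to-one formula. The expected number of descending paths
of length $k$ from a node, with a given property, equals the probability of
that property for a path of $k$ independent steps. A step selects a given
piece of size $m$, with a given negative leg, with probability $tx^m$. The
other negative legs carry independent slices.

With probability at least $1/2$ a step has a negative leg on its left. By
\eqref{eq.tail}, a path of length $H\sqrt m$ therefore has a slice with more
than $m$ leaves on its left, with overwhelming probability. The same holds on
the right. By a union bound over the first $Cn$ nodes and over $m\le Cn$, this is
true of all descending paths in the skeleton. Hence the pieces which contain
two corners as in (b) are within $H\sqrt m+2$ generations of their last
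common ancestor.

In one step the label changes by the sum of the signs of the legs before the
selected one. Reflecting the piece changes the sign of this sum, and by (a)
the sum is at most $H$ in absolute value. By Hoeffding's inequality, the label
varies by at most $H^{7/4}m^{1/4}$ along each of the paths just considered.
This applies to all the intermediate corners as well, and \eqref{eq.arc}
gives (b).

(c) With $m=rn+1$, the same argument bounds the height of the skeleton by
$CH\sqrt n$. So the $i$-th vertex has depth $O(H^2\sqrt n)$ in the slice. The
earlier vertices carry $(h+1)(i-1)$ half-edges directed away from the root.
Of these, $i-1$ lead to vertices already met, and $O(H^2\sqrt n)$ have not
been reached. The other $hi+O(H^2\sqrt n)$ are the dangling legs already
passed. Among them, the excess of positive legs over leaves is a difference
of labels, which is $O(H^2L)$.
\end{proof}

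We call a patch \emph{regular} if it satisfies (a) and $D\le CH^2L$. In a
regular patch, the faces around one tree are within $d$-distance $H/2$ of
each other, and the vertices of one face are within graph distance $H/2$.
Therefore
\be
\label{eq.lip}
D\le H\,\Gamma\,,\qquad \Gamma\le HD\,.
\ee

\section{Exploration by layers}
\label{sec.layers}

We explore a patch from $\partial$ by the lazy peeling of Budd~\cite{Bu}.
\emph{Opening} a leg of $\partial$ reveals its other end, and there are two
cases.
\begin{itemize}
\item The leg leads to a tree. We reveal the tree and \emph{absorb} it, that
is, we contract it into $\partial$ together with the edge. Its other legs
become legs of $\partial$, and their ends are not revealed.
\item The leg is joined to another leg of $\partial$. The loop cuts the
sphere in two. We reveal the side which does not contain $o$, and
\emph{discard} it together with the loop.
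\end{itemize}
What remains is a patch, whose marked corner we choose by a fixed rule. If no
leg remains, it is the empty patch, for which $p=D=\Gamma=0$. Given what has
been revealed, the remainder can be any patch with the right perimeter, and
the weight \eqref{eq.boltz} factorizes. So, if the legs are chosen on the
basis of the revealed part, the remainder always has conditional law
$P^{(p)}$, where $p$ is its half-perimeter.

Set
\be
\label{eq.scales}
s=H^{110}\,,\qquad \Lambda=Hs\,,\qquad \eps=H^{-110}\,.
\ee
During the exploration of $U$, the \emph{age} of a leg is the graph distance,
within the revealed part of $U$, from the original vertex $\partial$ to the
vertex which carries the leg. A \emph{layer} consists in opening legs of age
less than $s$, in a fixed order, until none is left. Call $U'$ the remaining
patch, and put
\[
Z(U)=D(U)-D(U')\,.
\]
A tree of $U$ is \emph{near} if it has a vertex at graph distance at most $s$
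from $\partial$.

\begin{lemma}
\label{le.layer}
Let $U$ be regular. Then $U'$ is regular, and
\begin{itemize}
\item[(a)] $0\le\Gamma(U)-\Gamma(U')\le s+H$, and this difference is at least
$s$ if $\Gamma(U')>0$;
\item[(b)] $D(U')$ is the $d$-distance in $U$ from $o$ to the faces incident
on $\partial$ or on a near tree, and $0\le Z(U)\le\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
An absorbed tree is entered at distance at most $s$, and ages never increase.
So all the legs of $U'$ have age between $s$ and $s+H$. If $\Gamma(U')>0$, a
path from $\partial$ to $o$ makes at least $s$ steps before it first uses one
of these legs, and at least $\Gamma(U')$ steps from the last use onwards.
Conversely, a geodesic of $U'$ can be extended to the original $\partial$ in
at most $s+H$ steps. If $\Gamma(U')=0$, then $o$ is incident on $\partial$ or
on an absorbed tree. This proves (a).

Absorbed trees are near, and the trees of $U'$ are not. Hence the set of
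faces in (b) contains the boundary of $U'$, and no other face of $U'$. A dual
path from $o$ cannot leave $U'$ before meeting its boundary, which gives the
formula for $D(U')$. If $U'$ is empty, $o$ itself is in the set.

A geodesic from $\partial$ to a near tree meets at most $s$ trees, and
consecutive ones share a face. So all the faces of these trees are within
$d$-distance $Hs/2$ of a boundary face adjacent to the first edge. Thus
$0\le Z\le\Lambda$. Finally, opening a leg does not lengthen any face, so
$U'$ is regular.
\end{proof}

Start from $U_0$ with law $\PP$, and let $U_{j+1}=(U_j)'$, the ages being
reset at each layer. Let $p_j$ be the half-perimeter of $U_j$. By
Lemma~\ref{le.reg}, it is overwhelming that all the $U_j$ are regular. Given
the first $j$ layers, $U_j$ has law $P^{(p_j)}$ conditioned on its size, and
possibly on its number of trees. In particular the order of its steps is
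still uniform.

\section{Exchange of valleys}
\label{sec.valleys}

A layer decreases $\Gamma$ by an almost deterministic amount. The decrease
$Z$ of $D$ is random, and we now show that it depends only on the part of the
word close to its lowest boundary label.

Let $y=H^{C_3}$, where the constant $C_3$ is fixed in Lemma~\ref{le.good},
before $A$ is chosen. We take it so large that $y\ge\Lambda/\eps$, and we set
$p_0=y^5$ and $B=y^{13}$.

Read the steps of a word as a walk. A \emph{valley} is a factor of the word,
with its slices, in which the walk starts and ends at the same height, is
strictly lower in between, and has its minimum exactly $y$ below that height.
Two distinct valleys have no step in common, since otherwise one would lie
inside the other and be less deep. Consequently a valley can be replaced by
any other valley, without creating or destroying further ones.

For an infinite word with independent fair steps and independent slices, this
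shows that the successive valleys are independent and identically
distributed. The walk of this \emph{random valley} has probability
proportional to $2^{-\rm length}$, and its slices are independent.

Given a factor $V$ of a word, join only those legs which are matched inside
$V$. The corners of $V$ fall into \emph{classes}: two corners are equivalent
if they have the same label, and the label does not go lower between them in
$V$. Two classes are adjacent if they lie on the two sides of a leg. A class
is \emph{open} on the left if the label does not go lower between it and the
beginning of $V$, and likewise on the right. By Proposition~\ref{pr.bij}, a
class which is not open is an entire face in every patch whose word contains
$V$.

In a valley we normalize the labels so that the minimum of the walk is zero.
A corner of $\partial$ is \emph{low} if its label is at most $\Lambda$. The
valley is \emph{good} if it has at most $B$ steps and vertices in total, and
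no open class is within distance $\Lambda$ of a low corner.

\begin{lemma}
\label{le.good}
If $C_3$ is large, the random valley is good with probability at least
$1-C\eps$.
\end{lemma}

\begin{proof}
The mean length of the walk is $O(y^2)$. By \eqref{eq.tail}, with probability
$1-O(1/y)$ there are at most $y^3$ steps, and every slice has size at most
$y^9$. This gives the first condition.

Suppose that, before the first low corner, a negative step between heights
$u$ and $2u$ carries a $(u,2\Lambda)$-wall $S$, with $u\ge H\Lambda$. We
claim that no path of length at most $\Lambda$ joins a low corner to a class
which is open on the left.

The labels of such a path lie in $[-\Lambda,2\Lambda]$, while the minimum
label of $S$ is at most $-2u$. The graph of the classes of $S$ is the map $M$
of its closure, cut open along a descending geodesic from the boundary to
$o$. The two sides of the cut are the classes of $S$ which are open on the
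left and on the right. At labels above the minimum of $S$, the part of the
valley before $S$ is attached only to the left side, and the part after $S$
only to the right side. So the path contains a crossing of $S$ from one side
to the other.

In the closure of $S$, the ends of this crossing are joined along the cut by
at most $\Lambda$ edges. We obtain a cycle of length at most $2\Lambda$ which
crosses the cut once, and thus separates $o$ from the boundary. Its labels
show that it stays at distance at least $u/2$ from both. This contradicts the
definition of a wall, and proves the claim. In the same way, a wall after the
last low corner excludes the classes which are open on the right.

Between its first visits to $\lfloor y/2\rfloor$ and to $0$, the walk is a
simple random walk, conditioned on an event of probability at least $1/2$.
Remove this conditioning, and let $u$ be a power of two with
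$H\Lambda\le u\le y/4$. With probability at least $c$, after its first visit
to $3u/2$ the walk stays in $(u,2u)$ for $u^2$ steps. It then makes at least
$u^2/4$ steps of each sign. By Lemma~\ref{le.wall}, with conditional
probability at least $c$ one of them carries a $(u,2\Lambda)$-wall.

The trials for different $u$ are independent. So they all fail with
probability at most $C(H\Lambda/y)^{\theta}$, where $\theta>0$ depends only
on $h$. The law of the walk is invariant under time reversal, and we counted
steps of both signs, so the same bound holds on the right. It is less than
$\eps$ when $C_3$ is large.
\end{proof}

For a valley $V$, consider the pieces which can be reached from $\partial$ in
at most $s$ steps, along the edges of the slices of $V$ and the edges closed
inside $V$. Let $-\zeta_0$ be the least label of a corner of these pieces or
of $\partial$. Put
\be
\label{eq.W}
\zeta(V)=\min(\zeta_0,\Lambda)\,,\qquad z=E\,\zeta(V)\,,\qquad
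\rho_H=z/s\,,\qquad W=D-\rho_H\,\Gamma\,.
\ee
The number $\rho_H\in[0,H]$ depends only on $t$ and $H$. On a regular patch,
\eqref{eq.lip} gives $|W|\le CH^4L$.

We say that a valley is the \emph{bottom} of a word if it contains every
corner of $\partial$ whose label is within $\Lambda$ of the lowest boundary
label. Replacing valleys by other valleys changes neither the existence of
the bottom, nor its rank among the valleys.

\begin{lemma}
\label{le.local}
If $U$ is regular and has a good bottom $V$, then $Z(U)=\zeta(V)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le.layer}(b), $-Z(U)$ is the least label of a face incident on
$\partial$ or on a near tree. Paths inside $V$ are paths in $U$, so
$\zeta_0\le Z(U)\le\Lambda$.

Conversely, suppose that $Z(U)>0$. Take a geodesic from $\partial$ to a near
tree which realizes the minimum, and a corner of $\partial$ next to its first
edge. All the faces of the trees on this geodesic are within $d$-distance
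$\Lambda/2$ of that corner. One of them has a negative label, so the corner
is a low corner of $V$. Since $V$ is good, all these faces are classes of $V$
which are not open. A leg which is matched outside $V$ borders an open class.
Hence the geodesic lies inside $V$, and $\zeta_0\ge Z(U)$.
\end{proof}

\begin{lemma}
\label{le.stable}
Let $\tilde U$ be obtained from $U$ by exchanging two good valleys. If both
patches are regular, then $|W(U)-W(\tilde U)|\le CH^2B$.
\end{lemma}

\begin{proof}
The labels outside the two valleys do not change, nor does the lowest
boundary label. Inside each valley the labels vary by at most $CB$. So there
are two cases. In the first, $D\le CB$ in both patches, and \eqref{eq.lip}
gives the result. In the second, the least label is attained outside the two
valleys only, at the same corners in both patches. Then $D(U)=D(\tilde U)$,
and $o$ has the same vertices in both.

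Call an edge of either patch \emph{affected} if it has a half in one of the
two valleys, or is not an edge of the other patch. An edge of the first kind
borders a face within $d$-distance $CB$ of the boundary. An edge of the second
kind, if not of the first, joins a positive leg to a leaf over an arc of the
tour which contains one of the valleys. Moreover its level is reached by the
valley which takes that place in the other patch. This level is thus at most
$CB$ below the label of a corner of $\partial$ in the arc. By \eqref{eq.arc},
this edge too borders a face within $d$-distance $CB$ of the boundary.

It follows that, in each patch, the ends of the affected edges are within
graph distance $CHB$ of $\partial$. Follow a geodesic of $U$ from $o$ to
$\partial$, and stop before its first affected edge, if there is one. This is
also a path of $\tilde U$, where it ends at $\partial$ or at an end of an
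affected edge. Hence $\Gamma(\tilde U)\le\Gamma(U)+CHB$. The reverse
inequality follows by symmetry.
\end{proof}

\begin{lemma}
\label{le.word}
Let $p_0\le p\le Cn$.
\begin{itemize}
\item[(a)] A word with uniformly ordered steps has a bottom with probability
at least $1-C\eps$.
\item[(b)] Under $P^{(p)}$ it is overwhelming that the word has valleys, that
the fraction of them which are not good is at most $C\eps$, and that the
average of $\zeta$ over them is within $\eps\Lambda$ of $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Rotate the walk so that it starts at a uniformly chosen minimum. The
result is a Dyck path, with density at most $2$ with respect to the uniform
one, and the old origin is uniform and independent of it. The number of
non-negative paths of length $p$ from height $i$ to $0$ is at most
$C(i+1)2^pp^{-3/2}$. So each half of the path, read from its end at height
zero, has bounded density with respect to the simple walk conditioned to
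stay non-negative.

This walk reaches $y$ in mean time $O(y^2)$, and afterwards returns to
$\Lambda$ with probability $(\Lambda+1)/(y+1)$. Thus, with probability
$1-O(\Lambda/y)$, all the heights up to $\Lambda$ occur in one cyclic valley
of length at most $2y^3$. The old origin falls in it with probability
$O(y^3/p)$.

(b) The law $P^{(p)}$ is that of $2p$ independent steps, conditioned on an
event of probability at least $c/\sqrt p$. So we may remove the conditioning.
Each block of $y^3$ steps contains a valley with probability at least $1/2$,
and it is overwhelming that there are at least $y^2/2$ valleys. Now apply
Hoeffding's inequality to the first $k$ valleys of the infinite word, for
every $k$ between $y^2/2$ and $p$.
\end{proof}

We can now prove the central estimate. It uses an exchangeable pair in the
sense of Stein~\cite{Ste}. The cutting of a walk into valleys of a given depth
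is close to that of Neveu and Pitman~\cite{NP}. Write $W_j=W(U_j)$ and
$Z_j=Z(U_j)$.

\begin{proposition}
\label{pr.decor}
For every $j$,
\[
\big|\EE\big[(Z_j-z)\,W_j\,;\ p_j\ge p_0\big]\big|
\le C\Lambda\,(\eps H^4L+H^2B)\,.
\]
\end{proposition}

\begin{proof}
On regular patches the integrand is $O(\Lambda H^4L)$, so we may neglect
events of probability $O(\eps)$. Let $\mathcal A$ be the event that
$p_j\ge p_0$ and $U_j$ has a bottom. By Lemma~\ref{le.word}(a) we may
restrict the expectation to $\mathcal A$.

On $\mathcal A$, choose one of the valleys of $U_j$ uniformly, call it $V$,
and exchange it with the bottom. Call the result $\tilde U$. For each rank of
the chosen valley, the exchange is an involution on words. It preserves the
perimeter, the size, the number of trees, the number of valleys and the event
$\mathcal A$. Therefore $\tilde U$ has the same law as $U_j$, also under the
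conditioned measure $\PP$, and
\[
\EE[(Z_j-z)W_j\,;\mathcal A]=\EE[(Z(\tilde U)-z)\,W(\tilde U)\,;\mathcal A]\,.
\]

It is overwhelming that both patches are regular and satisfy
Lemma~\ref{le.word}(b). The valley $V$ is a uniform valley of $U_j$, and the
old bottom is a uniform valley of $\tilde U$. So both are good, outside an
event of probability $O(\eps)$. In that case $Z(\tilde U)=\zeta(V)$ by
Lemma~\ref{le.local}, and $W(\tilde U)=W_j+O(H^2B)$ by
Lemma~\ref{le.stable}.

Up to the stated error, we are left with
$\EE[(\zeta(V)-z)W_j\,;\mathcal A]$. Given $U_j$, the mean of $\zeta(V)$ is
the average of $\zeta$ over the valleys, which is within $\eps\Lambda$ of
$z$.
\end{proof}

\section{Resummation of the layers}
\label{sec.resum}

\begin{proposition}
\label{pr.second}
If $A$ and $H_*$ are large, then under \eqref{eq.H} every admissible law
satisfies
\[
\EE\,(D-\rho_H\Gamma)^2\le H^{-100}L^2\,.
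\]
\end{proposition}

\begin{proof}
We first count the layers of small perimeter, under the unconditioned law
$P^{(1)}$. If $0<p_j<p_0$, then by \eqref{eq.tail} all the slices of $U_j$
have size at most $p_0^3$, with conditional probability at least $1/2$. Each
layer removes at least one edge, so in that case the exploration ends within
$Cp_0^4$ further layers. By iteration, it is overwhelming that at most
$p_0^5$ indices $j$ have $0<p_j<p_0$.

Assume this, and assume that all the $U_j$ are regular. By
Lemma~\ref{le.layer}(a), $W_j=0$ for $j\ge J:=\lceil CH^3L/s\rceil$. With
$\Delta_j=W_j-W_{j+1}$, we have the telescoping identity
\be
\label{eq.tele}
W_0^2=\sum_{j<J}\big(2W_j\Delta_j-\Delta_j^2\big)\le2\sum_{j<J}W_j\Delta_j\,.
\ee
As long as $\Gamma(U_{j+1})>0$, the same lemma gives
$\Delta_j=Z_j-z+O(H^2)$. At the one step where $\Gamma$ reaches zero the
error is $O(\Lambda)$, and afterwards $W_j=0$. Dropping the layers of small
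perimeter, we obtain
\[
W_0^2\le2\sum_{j<J}(Z_j-z)\,W_j\,\mathbf 1_{\{p_j\ge p_0\}}
+CH^4L\,\big(JH^2+p_0^5\Lambda\big)\,.
\]
We take expectations, and use Proposition~\ref{pr.decor} and
$J\Lambda\le CH^4L$. This gives
\[
\EE\,W_0^2\le C\big(\eps H^8+H^9/s\big)L^2
+C\big(H^6B+H^4p_0^5\Lambda\big)L\,.
\]
By \eqref{eq.scales} the first bracket is $O(H^{-101})$. The second is
bounded by a power of $H$ which does not depend on $A$, while
$L\ge H^{A/4}$.
\end{proof}

\section{The continuum limit}
\label{sec.limit}

We first remove the dependence of $\rho_H$ on $H$. At $n=H^{2A}$,
Proposition~\ref{pr.second} applies both to $H$ and to $H^2$. By
\eqref{eq.Dlow} and \eqref{eq.lip}, $(\EE\,\Gamma^2)^{1/2}\ge cL/H$. The
triangle inequality then gives
\[
|\rho_H-\rho_{H^2}|\le CH^{-49}\,.
\]
Let $H_0(t)=\lceil\max(\xi^{C_2},H_*)\rceil$, and from now on take $H$ in the
sequence $H_0,H_0^2,H_0^4,\dots$ Along it $\rho_H$ has a limit $\rho(t)$,
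with $|\rho_H-\rho(t)|\le CH^{-49}$.

If $C_0$ and $n$ are large, the hypotheses of Theorem~\ref{th.main} or
\ref{th.micro} give $n\ge H_0(t_n)^A$, by \eqref{eq.xi} and the bound after
\eqref{eq.micro}. So some $H$ in the sequence satisfies \eqref{eq.H}, and the
corresponding conditioned law is admissible.

\begin{proof}[Proof of Theorem~\ref{th.comp} for $\delta$]
It is enough to work under $\PP$, on the event of Lemma~\ref{le.reg}. Put
$\Phi=|d-\rho_H\delta|$. If a face $f$ is adjacent to the marked edge $e$,
then $|D-d(f,o)|\le1$ and $|\Gamma-\delta(f,o)|\le H$. Every face has a free
side, and $e$ and $o$ are independent and uniform. So, by
Proposition~\ref{pr.second}, the average $\bar\Phi$ of $\Phi$ over all pairs
of faces satisfies $\EE\,\bar\Phi\le CH^{-50}L$.

Let $m=\lceil nH^{-20}\rceil$, and divide the leaves into consecutive blocks
of $m$ to $2m$ leaves. This divides the faces other than $o$ into blocks, and
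we add $o$ to the block of a neighbour. By Lemma~\ref{le.reg}(b), each block
has $d$-diameter at most $CH^{-3}L$. When one of the two faces moves inside a
block, $\delta$ changes by at most $CH^{-2}L$. Hence $\Phi$ varies by at most
$CL/H$ on a product of two blocks, and its average there is at most
$CH^{40}\bar\Phi$. Thus
\[
\EE\max\Phi\le CL/H\,.
\]
As $\delta\le CH^3L$, we may replace $\rho_H$ by $\rho(t)$. Since
$H\ge n^{1/2A}$, the theorem follows with $\eta=1/3A$. Finally $\rho(t)>0$,
for otherwise $M$ would have diameter $o(n^{1/4})$ at that fixed $t$, against
Lemma~\ref{le.llt}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th.main} and~\ref{th.micro} for $G$]
Let each vertex of $G$ correspond to its incident faces. By
Theorem~\ref{th.comp} and Lemma~\ref{le.reg}(a), this correspondence between
$\rho(t)\,G$ and $M$ has distortion $o(L)$ in probability.

To couple the measures, give the mass of the $i$-th vertex in equal parts to
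the faces just before the leaves numbered $r(i-1)+1,\dots,ri$. This produces
the uniform measure on all the faces but two. By Lemma~\ref{le.reg}(b) and
(c), these faces are within $d$-distance $CH^{5/2}n^{1/8}=o(L)$ of a face
incident on the vertex.

As $v\ge1$, after multiplication by $(9/4vn)^{1/4}$ the
Gromov--Hausdorff--Prokhorov distance between $\rho(t)\,G$ and $M$ tends to
zero in probability. Lemma~\ref{le.llt} concludes the proof, with
\[
\kappa(t)=\frac{1}{\rho(t)}\Big(\frac{4\,v(t)}{9}\Big)^{1/4}.\qedhere
\]
\end{proof}

\section{The dual lattice}
\label{sec.dual}

Let now $\Gamma$ be the distance from $o$ to the boundary in the full dual of
the patch. In sections~\ref{sec.layers}--\ref{sec.resum}, the definition of
$\Gamma$ was used only in \eqref{eq.lip} and in Lemmas~\ref{le.layer},
\ref{le.local} and~\ref{le.stable}. We check these in turn.

The two faces of a forest edge are incident on one tree. So a regular patch
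has $\Gamma\le D\le H\Gamma$, which implies \eqref{eq.lip}.

During the exploration, the revealed part determines a dual graph. Its
vertices are the discarded faces and the corners of the current $\partial$,
and its edges cross the revealed edges and the current legs. Define the age
of a leg as the distance, in this graph, from the original corners of
$\partial$ to the nearer of its two sides. A layer again opens legs until all
ages are at least $s$.

A dual path from the boundary of $U$ stays in the revealed graph until it
first meets a face of $U'$, which it does at a corner of the new $\partial$.
So all the faces of $U'$ are at dual distance at least $s$ from the old
boundary. The faces of an absorbed tree are at distance at most $s+H$. This
gives Lemma~\ref{le.layer}(a).

Call a tree near if one of its faces is at dual distance less than $s$ from
the boundary. Absorbed trees are near, and the trees of $U'$ are not. If a
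dual path of length less than $s$ leads from a boundary face $f$ to a face of
a tree, then the faces of the path and of the tree are within $d$-distance
$\Lambda/2$ of $f$. These are the facts used in Lemma~\ref{le.layer}(b) and
in Lemma~\ref{le.local}, where $\zeta$ is now defined by dual paths between
the classes of $V$.

In Lemma~\ref{le.stable}, follow a dual geodesic from $o$ until it enters a
face which lies on the boundary or has an affected side. The earlier faces
are the same in the two patches. In the other patch the same path therefore
ends at a face of one of these two kinds, which is within distance $CB$ of
the boundary. So $\Gamma$ changes by at most $CB$.

Proposition~\ref{pr.second} and section~\ref{sec.limit} now apply, and give
Theorem~\ref{th.comp} for $\delta^*$. The maps $G^*$ and $M$ have the same
vertices, so no coupling of measures is needed, and
$\kappa^*=(4v/9)^{1/4}/\rho^*$. Both rescaled lattices are close to the same
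rescaled map $M$, which gives the joint convergence \eqref{eq.main}.

\section{Conclusions and perspectives}

For even degree, the large-scale metric of the model is that of pure gravity
on the whole half-line $t>0$. By \eqref{eq.xi}, this geometry has set in once
the volume exceeds a fixed power of
\[
\xi(t)\asymp\exp\Big(\frac{\pi h}{t\sqrt{h+1}}\Big)\,,
\]
a scale of the form predicted by asymptotic freedom. In the double limit
of~\cite{CS}, the limit is the Brownian sphere already at a density of trees
of order $1/\ln n$.

We expect the convergence to hold whenever $\liminf\beta\,t_n\ln n>1$, and to
fail when $\limsup\beta\,t_n\ln n<1$. Neither statement is proved here. Our
constant $C_0$ is large because we use only crude bounds on the graph
distance below the correlation volume, where the lattice should resemble
$\sqrt2$-Liouville gravity. Sharp bounds at those scales should also
determine the behaviour of $\kappa(t)$ as $t\to0$.

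Odd degrees, including the cubic lattice, are not covered. There the map $M$
is not bipartite, and the slices are of two types.
The exchange of valleys does not seem to depend on this, but one would also
need a version of Lemma~\ref{le.llt} which is uniform as $t\to0$.

\end{document}
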